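# The Complexity of Cutting Plane Algorithms When the Proximal Metric Is Not Given

Claude

*Autonomous unpublished manuscript*

**Abstract**

Complexity bounds for bundle and accelerated gradient methods are stated in the Euclidean norm of their proximal term. This paper determines, up to logarithmic factors, what is lost when a suitable norm exists but is not given. A convex function is minimized over a known polytope in $\mathbb R^m$. In some unknown Euclidean norm, the polytope has diameter at most one and the subgradients satisfy a Hölder condition with exponent $\nu$ and constant one. For fixed $0<\nu\le1$, the best deterministic algorithm needs about

$$\min\Big\{\varepsilon^{-1/\nu},\ \big(m^{(1+\nu)/2}/\varepsilon\big)^{1/(1+2\nu)},\ m\Big\}$$

cuts to reach accuracy $\varepsilon$, in the worst case over polytopes and functions. For nondifferentiable functions ($\nu=0$) and $\varepsilon$ below a small multiple of $1/\ln m$, it needs about $\min\{\sqrt m/\varepsilon,\ m\}$. Only cuts are counted, and the lower bound allows any master problem. The middle term is attained by a new algorithm that combines proximal steps with centers of gravity. In high dimension, the cutting plane algorithm with line search is optimal within a factor depending only on $\nu>0$. In particular, no deterministic affine invariant first-order method has a dimension-free rate better than $1/N$ on smooth problems.

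KEY WORDS: Cutting Planes, Bundle Methods, Variable Metric, Affine Invariance, Oracle Complexity

## 1. Introduction

This paper studies the number of cutting planes needed to solve

$$D:\qquad \mathcal L^*=\min_{u\in U}\mathcal L(u),$$

where $\mathcal L$ is convex on $\mathbb R^m$, $m\ge3$, and $U$ is a polytope with nonempty interior. The leading example is a Lagrangian dual function

$$\mathcal L(u)=\max_{x\in X}\{f(x)+u\cdot g(x)\}.\tag{1}$$

Solving the subproblem (1) at a point $u$ gives $\mathcal L(u)$ and a subgradient $g$, hence the *cut* $\ell(u')=\mathcal L(u)+g\cdot(u'-u)$. One such evaluation is referred to as a *call*.

Lawphongpanich (1991) sorts the algorithms for $D$ by whether their master problem is linear or quadratic. He regards the cutting plane algorithm with line search and the bundle methods as counterparts of each other. The two kinds of master problem differ in the information they need. A linear one is unaffected by a linear change of variables, whereas a quadratic one contains a norm that must be chosen.

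For a Lagrangian dual there is no natural choice, since rescaling the relaxed constraints changes the norm. Variable metric methods (e.g., Lemaréchal and Sagastizábal, 1997) try to find a good norm as they proceed. This raises the question of whether any algorithm can do as well as one that is handed the best norm.

To make the question precise, write $\|u\|_H=(u\cdot Hu)^{1/2}$. For $0\le\nu\le1$, let $\mathcal F_\nu(U)$ consist of the convex functions on $\mathbb R^m$ for which *some* positive definite matrix $H$ satisfies

$$\|u-u'\|_H\le1\qquad\forall\,u,u'\in U,\tag{2}$$

$$\|g-g'\|_{H^{-1}}\le\|u-u'\|_H^{\nu}\qquad\forall\,u\ne u',\ g\in\partial\mathcal L(u),\ g'\in\partial\mathcal L(u').\tag{3}$$

The case $\nu=1$ describes smooth functions, and $\nu=0$ covers nondifferentiable Lipschitz functions. A problem with diameter $R$ and Hölder constant $M$ takes this form when $\mathcal L$ is divided by $MR^{1+\nu}$. For a cut $\ell$ generated at $u$, convexity gives $\mathcal L(u')-\ell(u')\le(g'-g)\cdot(u'-u)$, so

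$$\ell(u')\le\mathcal L(u')\le\ell(u')+\|u'-u\|_H^{1+\nu}.\tag{4}$$

When $H$ is given, the number of calls needed for accuracy $\varepsilon$ is $\min\{\varepsilon^{-2/(1+3\nu)},m\}$ up to logarithmic factors (Nemirovski and Yudin, 1983, and Guzmán and Nemirovski, 2015). Bundle methods attain the first term (Lemaréchal et al., 1995, and Lan, 2015).

This paper finds the corresponding number for deterministic algorithms when $H$ is not given. Up to logarithmic factors, $\min\{\varepsilon^{-1/2},m\}$ becomes $\min\{1/\varepsilon,(m/\varepsilon)^{1/3},m\}$ for smooth functions. For nondifferentiable functions, $\min\{\varepsilon^{-2},m\}$ becomes $\min\{\sqrt m/\varepsilon,m\}$, provided $\varepsilon\ln m$ is small. So the norm can be learned in part, but in high dimension the worst-case advantage of a quadratic master problem on smooth functions comes entirely from being told the norm.

Three lines of earlier work are closest.

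- **Affine invariant methods.** d'Aspremont et al. (2018) build an accelerated method from $U$ alone. Its bound contains a regularity constant of $U$ that can grow with $m$. Guzmán and Nemirovski (2015) show that the conditional gradient rate is nearly optimal on a cube. Their norm is known and is not Euclidean, whereas the hard problems below become much easier once a Euclidean norm is revealed.
- **Lower bounds for linear minimization oracles.** Lan (2013), Zhao (2026) and Grimmer and Liu (2026) restrict the way in which $U$ is accessed. The last of these name affine covariant lower bounds as a direction for research. No restriction on access to $U$ is made here.
- **Adaptive metrics.** McMahan and Streeter (2010) and Duchi et al. (2011) compete with the best matrix in hindsight on sets such as boxes and balls. The lower bound here shows that this is impossible for general polytopes.

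Section 2 states the main theorem and describes the algorithms that attain it. Section 3 analyzes the one that is new. Section 4 proves the lower bound, and Section 5 lists what remains open.

## 2. Classification of Algorithms

An algorithm is given $U$, $\nu$ and $\varepsilon$, but not $H$. It makes calls at points of $\mathbb R^m$, performs any computation between calls, and outputs a point $v\in U$. Its error is $\mathcal L(v)-\mathcal L^*$.

Let $N_\nu(m,\varepsilon)$ be the least $N$ such that, for every polytope $U\subset\mathbb R^m$ with nonempty interior, some deterministic algorithm with at most $N$ calls has error at most $\varepsilon$ on all of $\mathcal F_\nu(U)$. Define

$$Q_\nu(m,\varepsilon)=\min\Big\{\varepsilon^{-1/\nu},\ \big(m^{(1+\nu)/2}/\varepsilon\big)^{1/(1+2\nu)},\ m\Big\},$$

where the first term is omitted if $\nu=0$.

**Theorem 1.** *There are constants $C_\nu$, depending only on $\nu$, such that the following hold for $m\ge3$ and $0<\varepsilon\le1/2$.*

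*(a) If $0<\nu\le1$, then*
$$\frac{Q_\nu(m,\varepsilon)}{C_\nu\ln m}\le N_\nu(m,\varepsilon)\le C_\nu\,Q_\nu(m,\varepsilon)\ln\frac m\varepsilon .$$

*(b) If $\nu=0$ and $\varepsilon\le1/(C_0\ln m)$, the same holds with $(\ln m)^{3/2}$ in place of $\ln m$ on the left.*

*(c) If $0<\nu\le1$ and $m/\ln m\ge\varepsilon^{-2/\nu}$, then $\varepsilon^{-1/\nu}/C_\nu\le N_\nu(m,\varepsilon)\le C_\nu\,\varepsilon^{-1/\nu}$.*

The proof is completed in Section 4. The lower bounds remain valid for *line calls*, each of which reveals the values and gradients of $\mathcal L$ along a whole line. So an exact line search may be counted as one call.

Each term of $Q_\nu$ belongs to a different algorithm.

**The cutting plane algorithm with line search (CPLS):** This algorithm is due to Hearn and Lawphongpanich (1989). Start at $v^1\in U$. At iteration $k$, let $L^k$ be the maximum of the stored cuts, which are required to include a cut $\ell_k$ generated at $v^k$. Let $u^{k+1}$ minimize $L^k$ over $U$. Let $v^{k+1}$ minimize $\mathcal L$ over the feasible points $v^k+\alpha(u^{k+1}-v^k)$, $\alpha\ge0$.

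Its rate follows from the usual conditional gradient argument (see Nesterov, 2018).

**Lemma 2.** *If $\mathcal L\in\mathcal F_\nu(U)$, then CPLS satisfies $\mathcal L(v^{N+1})-\mathcal L^*\le4(N+1)^{-\nu}$ for $N\ge1$. The same holds if the line search is replaced by $\alpha=2/(k+1)$, which takes one ordinary call per iteration.*

**Proof:** Let $e_k=\mathcal L(v^k)-\mathcal L^*$ and $\alpha=2/(k+1)$. Since $\ell_k(u^{k+1})\le L^k(u^{k+1})\le\mathcal L^*$, (2) and (4) give $e_{k+1}\le(1-\alpha)e_k+\alpha^{1+\nu}$. Hence

$$k(k+1)e_{k+1}\le(k-1)k\,e_k+4(k+1)^{1-\nu}.$$

Summing over $k\le N$ proves the bound. □

**The center of gravity method:** The class $\mathcal F_\nu(U)$ does not bound the linear part of $\mathcal L$, so a preliminary step is needed. Generate a cut $\ell_0$ at any point of $U$, let $\bar v$ minimize $\ell_0$ over $U$, and set

$$U_0=\{u\in U:\ \ell_0(u)\le\ell_0(\bar v)+1\}.$$

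By (2) and (4), $\ell_0\le\mathcal L\le\ell_0+1$ on $U$. Thus $U_0$ is a polytope with nonempty interior that contains every solution of $D$, and

$$\mathcal L(\bar v)-\mathcal L^*\le1,\qquad \mathcal L(u)-\mathcal L^*\le2\quad\forall\,u\in U_0.\tag{5}$$

On a convex body over which the objective varies by at most 2, the center of gravity method reaches accuracy $\varepsilon$ in $O(m\ln(2/\varepsilon))$ calls (Nemirovski and Yudin, 1983).

**Proximal minimization with a learned subspace (PMLS):** This is the new algorithm. It takes its norm from $U_0$, and records each direction in which a short step fails a descent test. It behaves like the center of gravity method in the span of the recorded directions, and like a bundle method in the orthogonal complement.

| Accuracy | Algorithm | Calls, $H$ not given | Calls, $H$ given |
|---|---|---|---|
| $\varepsilon\ge m^{-\nu/2}$ | CPLS | $\varepsilon^{-1/\nu}$ | $\varepsilon^{-2/(1+3\nu)}$ |
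| $m^{-(1+3\nu)/2}\le\varepsilon\le m^{-\nu/2}$ | PMLS | $(m^{(1+\nu)/2}/\varepsilon)^{1/(1+2\nu)}$ | $\varepsilon^{-2/(1+3\nu)}$ |
| $\varepsilon\le m^{-(1+3\nu)/2}$ | Center of gravity | $m$ | $m$ |

Table 1: Optimal numbers of calls for fixed $\nu>0$, up to logarithmic factors

## 3. Convergence of PMLS

The algorithm rests on a new choice of prox-center. Fix $c>0$. Let $K$ be a polytope with nonempty interior, $S$ a subspace, and $\Pi$ the orthogonal projection onto $S$. For $y\in\Pi K$, let $u(y)$ be the point of least norm in $\{u\in K:\Pi u=y\}$. Define

$$\phi(y)=\frac{\|u(y)\|^2}{2c},\qquad Z(K,S)=\int_{\Pi K}e^{-\phi(y)}\,dy,\qquad z(K,S)=\mathbb E\,u(Y),$$

where $Y$ has density $e^{-\phi}/Z(K,S)$ on $\Pi K$. When $S=\{0\}$, the integral means the value at $0$. The formula for $Z$ is also used for polytopes without interior, with $Z(\emptyset,S)=0$.

The function $\phi$ is convex, $z(K,S)$ lies in $K$, and $Z$ does not increase when $K$ shrinks. For $S=\{0\}$, the center $z$ is the projection of the origin onto $K$. For $S=\mathbb R^m$, it is a weighted center of gravity.

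Two known facts are used:

- Integrating a log-concave function over some of its variables gives a log-concave function (Prékopa, 1973).
- Under a log-concave density, a closed halfspace containing the mean has probability at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007).

**Lemma 3.** *Let $z=z(K,S)$. If a polytope $K'\subseteq K$ does not meet the disk $\{z+d:\ d\in S^\perp,\ \|d\|\le6\sqrt c\}$, then $Z(K',S)\le\frac23Z(K,S)$.*

**Proof:** The first step is a concentration inequality, in the spirit of Bobkov and Ledoux (2000). For $\theta\in\mathbb R^m$, let

$$\Psi(\theta)=\ln\int_{\Pi K}\exp\Big(-\min_{u\in K,\ \Pi u=y}\frac{\|u-\theta\|^2}{2c}\Big)dy .$$

The minimum is jointly convex in $(\theta,y)$, so $\Psi$ is finite and concave. Let $\xi$ be a supergradient of $\Psi$ at $0$. Using $u(y)$ as a candidate in the minimum gives

$$\xi\cdot\theta\ \ge\ \Psi(\theta)-\Psi(0)\ \ge\ \ln\mathbb E\,e^{\theta\cdot u(Y)/c}-\frac{\|\theta\|^2}{2c}.$$

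The right side vanishes at $\theta=0$ and has gradient $z/c$ there. Hence $\xi=z/c$, and

$$\mathbb E\,e^{\theta\cdot(u(Y)-z)/c}\le e^{\|\theta\|^2/(2c)}.\tag{6}$$

Assume $K'\ne\emptyset$ and separate it strictly from the disk. This gives $a\in S$ and $b\in S^\perp$ such that

$$(a+b)\cdot(u-z)<-6\sqrt c\,\|b\|\qquad\forall\,u\in K'.\tag{7}$$

Call $y\in\Pi K$ *good* if

$$a\cdot(y-\Pi z)\ge0\qquad\text{and}\qquad b\cdot(u(y)-z)\ge-3\sqrt c\,\|b\|.$$

Since $\Pi z=\mathbb EY$, the first condition has probability at least $1/e$. The second always holds if $b=0$. Otherwise, (6) with $\theta=-3\sqrt c\,b/\|b\|$ and Markov's inequality show that it fails with probability at most $e^{-9/2}$.

Suppose $y$ is good and $u\in K'$ satisfies $\Pi u=y$. By (7), $b\cdot(u-u(y))<-3\sqrt c\,\|b\|$, so $\|u-u(y)\|>3\sqrt c$. Because $u(y)$ is the projection of the origin onto a convex set containing $u$, it follows that $\|u\|^2\ge\|u(y)\|^2+9c$.

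So at a good $y$, the integrand for $K'$ is either absent or at most $e^{-9/2}$ times the integrand for $K$. Therefore

$$\frac{Z(K',S)}{Z(K,S)}\le1-(e^{-1}-e^{-9/2})(1-e^{-9/2})<\frac23.\qquad□$$

Carry out the preliminary step of Section 2. Then choose coordinates in which the ellipsoid of least volume containing $U_0$ is the unit ball. Conditions (2) and (3) are preserved, with a transformed matrix that is again denoted by $H$.

By John's (1948) theorem, $U_0$ contains the ball of radius $1/m$ about the origin. Moreover, $I=\sum_i\lambda_iu_iu_i^t$ for some $u_i\in U_0$ and $\lambda_i\ge0$ with $\sum_i\lambda_i=m$. Since $0\in U_0$, (2) gives

$$\operatorname{tr}H=\sum_i\lambda_i\|u_i\|_H^2\le m.\tag{8}$$

Thus $H$ can be large in only a few orthogonal directions. Let $J=\ln(8m^2/\varepsilon)$.

**A PROXIMAL MINIMIZATION ALGORITHM WITH A LEARNED SUBSPACE (PMLS)**

**Step 1:** Set $v=\bar v$ and $\Delta=1$, and evaluate $\mathcal L(v)$.

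**Step 2:** If $\Delta\le\varepsilon$, stop and output $v$. Otherwise begin a *phase*. Set $K=U_0$, $S=\{0\}$, $w=\mathcal L(v)-\Delta/2$, and

$$T=\Big\lceil\big(8(mJ)^{(1+\nu)/2}/\Delta\big)^{1/(1+2\nu)}\Big\rceil,\qquad c=\frac1{36T}.$$

**Step 3:** Let $z=z(K,S)$. Generate a cut $\ell$ at $\hat u=v+(z-v)/T$, and replace $K$ by $\{u\in K:\ell(u)\le w\}$.

**Step 4:** Solve the master problem $\min\{\|d\|^2:\ z+d\in K,\ d\in S^\perp\}$.

- *Null step.* If it is infeasible or its value exceeds $1/T$, leave $v$ and $S$ unchanged.
- *Serious step.* Otherwise evaluate $\mathcal L$ at $v'=\hat u+d/T$. If $\mathcal L(v')\le\mathcal L(v)-\Delta/(8T)$, set $v=v'$.
- *Learning step.* If this descent test fails, replace $S$ by the span of $S$ and $d$.

**Step 5:** End the phase if (i) $\mathcal L(v)\le w+\Delta/4$, (ii) $K$ has empty interior, or (iii) the phase has had $47T$ null steps. In that case replace $\Delta$ by $3\Delta/4$ and go to Step 2. Otherwise go to Step 3.

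The levels and convex combinations follow the accelerated level method of Lan (2015). Martínez-Rubio and Guzmán (2026) also count null steps through the geometry of nested sets. Subspaces are learned, in other settings, by Liu et al. (2023) and Gladin (2026).

**Lemma 4.** *Let $\mathcal L\in\mathcal F_\nu(U)$. A phase has at most $50T$ iterations. If $\mathcal L(v)-\mathcal L^*\le\Delta$ at its start, then $\mathcal L(v)-\mathcal L^*\le3\Delta/4$ at its end.*

**Proof:** Each serious step lowers $\mathcal L(v)$ by at least $\Delta/(8T)$. So (i) holds after at most $2T$ of them.

Consider a learning step. Here $v'=(1-1/T)v+(z+d)/T$, $\ell(z+d)\le w$ and $\mathcal L(v)>w+\Delta/4$. Hence $\ell(v')\le\mathcal L(v)-\Delta/(4T)$. By (4), failure of the descent test implies $\|d/T\|_H^{1+\nu}>\Delta/(8T)$. The choice of $T$ then gives

$$\|d\|_H^{1+\nu}>\frac{\Delta T^\nu}{8}\ge\Big(\frac{\sqrt{mJ}}{T}\Big)^{1+\nu}.$$

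Since $\|d\|^2\le1/T$, it follows that $d\ne0$ and $\|d\|_H^2/\|d\|^2>mJ/T$. The directions added to $S$ are mutually orthogonal. By (8), the number $k=\dim S$ of learning steps satisfies

$$k\le T/J\le T.\tag{9}$$

There are at most $47T$ null steps, which proves the first claim.

The value $\mathcal L(v)$ never increases. For the second claim, one may therefore assume that $\mathcal L(v)-\mathcal L^*>3\Delta/4$ at the start, that is, $w>\mathcal L^*+\Delta/4$. Let $u^*$ solve $D$. By (5) and convexity, $\mathcal L\le w$ on $u^*+\frac\Delta8(U_0-u^*)$. This set remains in $K$ throughout the phase, so (ii) does not occur.

The same set contains a ball of radius $\varepsilon/(8m)$, whose projection onto $S$ contains a cube of side $2e^{-J}$. Also $\phi\le1/(2c)=18T$. With (9), this gives

$$Z(K,S)\ge e^{-18T}\,2^ke^{-kJ}\ge2^ke^{-19T}.$$

On the other hand, $Z=1$ at the start of the phase. Adding a direction to $S$ multiplies $Z$ by at most 2, because the new coordinate lies in $[-1,1]$ and fixing it cannot lower $\phi$. Since $1/T=36c$, Lemma 3 applies to every null step. After $j$ null steps, then,

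$$Z(K,S)\le2^k(2/3)^j.$$

Comparing the two bounds yields $j\le19T/\ln(3/2)<47T$, so (iii) does not occur either. The phase ends by (i), and $\mathcal L(v)$ has fallen by at least $\Delta/4$. □

**Theorem 5.** *Let $0\le\nu\le1$, $0<\varepsilon\le1/2$ and $\mathcal L\in\mathcal F_\nu(U)$. Then PMLS has error at most $\varepsilon$. For an absolute constant $C$, its number of calls is at most*

$$C\Big(\frac{(m\ln(m/\varepsilon))^{(1+\nu)/2}}{\varepsilon}\Big)^{1/(1+2\nu)}.$$

**Proof:** By (5) and Lemma 4, $\mathcal L(v)-\mathcal L^*\le\Delta$ whenever Step 2 is reached. A phase makes at most $100T$ calls, and rounding at most doubles $T$. Before rounding, $T$ grows by a factor of at least $(4/3)^{1/3}$ from one phase to the next. So the total is within a constant factor of the last $T$, for which $\Delta>\varepsilon$. □

## 4. A Lower Bound

The hard polytope is built from the paths of a tree. The objective depends on $N$ linear forms attached to one hidden path, and each call reveals only one of them. At every point of the polytope, the values of these forms are close to a monotone sequence. This makes the polytope small in a norm adapted to the hidden path, although it is large in the standard norm.

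Fix $\nu\in[0,1]$ and an integer $N\ge1$, and let $\Lambda=\min\{1/\nu,\,1+\ln N\}$. For $0\le j\le N$, let $\mathbf 1_j\in\mathbb R^N$ consist of $j$ ones followed by zeros. For $x\in\mathbb R^N$, let $\gamma_j(x)=x_j+\dots+x_N$. With $X$ the unit simplex of $\mathbb R^N$, define

$$F(y)=\max_{x\in X}\Big\{x\cdot(\mathbf 1_N-y)-\frac1{4N}\sum_{j=1}^N\big(\gamma_j(x)+\gamma_j(x)^2\big)\Big\}.\tag{10}$$

The maximizer $x(y)$ is unique. So $F$ is convex and differentiable, with $\nabla F(y)=-x(y)$. This function combines two classical examples, Nemirovski's maximum with offsets and Nesterov's tridiagonal quadratic (see Guzmán and Nemirovski, 2015, and Nesterov, 2004). The additional ingredient is the norm in part (c) below.

**Lemma 6.**

*(a) If $|y_j|\le1/(8N)$ for all $j\ge k$, then $x_j(y)=0$ for all $j>k$.*

*(b) $F(\mathbf 1_N)\le0$, and $F(y)\ge\frac12-y_N$ for all $y$.*

*(c) There is a Euclidean norm $\|\cdot\|_\circ$ on $\mathbb R^N$, with dual norm $\|\cdot\|_*$, such that for all $y$, $y'$ and $j$,*

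$$\|y\|_\circ\le\pi\|y\|,\qquad\|\mathbf 1_j\|_\circ\le4\sqrt\Lambda,\qquad\|\nabla F(y)-\nabla F(y')\|_*\le M\|y-y'\|_\circ^\nu,$$

*where $M=16\Lambda^{(1+\nu)/2}N^\nu$.*

**Proof:** (a) Suppose $x_j=s>0$ for some $j>k$, and move this mass to coordinate $k$. The linear term in (10) falls by at most $s/(4N)$. Each of $\gamma_{k+1},\dots,\gamma_j$ falls by $s$, so the subtracted term falls by more than $s/(4N)$. Thus $x$ is not the maximizer.

(b) The first inequality is immediate. For the second, take $x$ to be the last unit vector.

(c) For $h\in\mathbb R^N$, let $\hat\gamma(\theta)=\sum_j\gamma_j(h)e^{ij\theta}$. Then

$$(1-e^{-i\theta})\hat\gamma(\theta)=\sum_{j=1}^Nh_je^{ij\theta}-\gamma_1(h),\tag{11}$$

and $2\theta/\pi\le|1-e^{-i\theta}|\le\theta$ on $[0,\pi]$. Put $\rho=2\nu/(1+\nu)\in[\nu,1]$ and $\omega(\theta)=\max\{\theta,1/N\}^{1-\rho}$. Define

$$\|h\|_*^2=\frac1\pi\int_0^\pi|\hat\gamma(\theta)|^2\omega(\theta)\,d\theta,$$

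and let $\|\cdot\|_\circ$ be the dual of this Euclidean norm. Note that $\min\{1/\rho,\ln(\pi N)\}\le2\Lambda$.

Since $\theta^2\le\pi^2\omega(\theta)$, Parseval's identity and (11) give $\|h\|\le\pi\|h\|_*$. By duality, this is the first inequality.

Next, $\int_0^\pi\omega^{-1}\le1+2\pi\Lambda\le3\pi\Lambda$. The Cauchy–Schwarz inequality gives

$$|\gamma_j(h)|\le\frac1\pi\int_0^\pi|\hat\gamma|\le\sqrt{3\Lambda}\,\|h\|_*.$$

As $\mathbf 1_j\cdot h=\gamma_1(h)-\gamma_{j+1}(h)$, with $\gamma_{N+1}=0$, the second inequality follows.

For the third, let $h=x(y')-x(y)\ne0$ and $\Gamma=\sum_j\gamma_j(h)^2\in(0,N]$. By (11), $|\hat\gamma(\theta)|\le\pi/\theta$. Split the integral defining $\|h\|_*^2$ at $\theta=1/\Gamma\ge1/N$. By Parseval's identity, the part below this point is at most $\Gamma^{\rho-1}\Gamma$. The part above it, if any, is at most

$$\pi\int_{1/\Gamma}^\pi\theta^{-1-\rho}\,d\theta\le2\pi\Lambda\Gamma^\rho.$$

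Hence

$$\|h\|_*^2\le8\Lambda\Gamma^\rho.\tag{12}$$

Adding the optimality conditions of (10) at $y$ and $y'$ gives

$$\frac{\Gamma}{2N}\le(y-y')\cdot h\le\|y-y'\|_\circ\|h\|_*.$$

Substitute this in (12) and use $2-\rho=2/(1+\nu)$ to obtain

$$\|h\|_*\le(8\Lambda)^{(1+\nu)/2}\big(2N\|y-y'\|_\circ\big)^\nu\le M\|y-y'\|_\circ^\nu.\qquad□$$

Now let $\mu=m/\ln m$ and assume $N\le10^{-4}\mu$. Set

$$\eta=\sqrt{N/\mu}\le0.01,\qquad\kappa=18\eta\sqrt N,\qquad R=60\sqrt\Lambda\,(1+\kappa),\qquad\beta=\frac1{MR^{1+\nu}}.$$

Since $\Lambda^\nu\le2$ and $\kappa=18N/\sqrt\mu$, there is an absolute constant $\bar C$ such that

$$\frac\beta2>\frac{1}{\bar C\Lambda N^\nu}\min\Big\{1,\frac{\sqrt\mu}N\Big\}^{1+\nu}.\tag{13}$$

Consider the rooted tree of depth $N$ in which each internal node has $m$ children. A vector of $\mathbb R^m$ is attached to each node other than the root. For a leaf $\sigma$, let $A_\sigma$ be the $m\times N$ matrix whose columns are the vectors on the path to $\sigma$, in order.

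**Lemma 7.** *The vectors, and a polytope $U$ with nonempty interior, can be chosen so that the following hold.*

*(a) The average of $aa^t$ over the vectors $a$ at the children of any internal node is at most $(9/m)I$.*

*(b) $\|u\|\le2\sqrt N$ for all $u\in U$.*

*(c) Let $G=A_\sigma-E$, where $\sigma$ is any leaf and $E$ is any matrix of operator norm at most $8\eta$. Then $\mathcal L(u)=\beta F(G^tu)$ belongs to $\mathcal F_\nu(U)$, and $\mathcal L^*\le0$.*

**Proof:** Draw all entries of all vectors independently from the normal distribution with mean $0$ and variance $1/m$. For an $m\times p$ matrix of this kind with $p\le m$, all singular values are within $(\sqrt p+s)/\sqrt m$ of 1 with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001).

Take $s^2=6N\ln m$. Apply the bound to the children of each internal node. Apply it also, for each pair of leaves, to the matrix $W$ of the at most $2N$ vectors on the union of their paths. The total probability of failure is at most $4m^{2N}m^{-3N}<1$. Fix an outcome with no failure.

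Each matrix of children then has norm at most 3, which is (a). Each $W$ has its singular values within $4\eta$ of 1, so $\|W^tW-I\|\le9\eta$.

For a leaf $\tau$, let $p_\tau=A_\tau\mathbf 1_N$, so that $\|p_\tau\|\le1.04\sqrt N$. Let $P$ be a polytope lying between the balls of radii 1 and 2 about the origin, and define

$$U=\operatorname{conv}\{p_\tau:\tau\text{ a leaf}\}+2\kappa P.$$

Part (b) holds because $4\kappa\le0.72\sqrt N$.

For (c), suppose that the paths to $\sigma$ and $\tau$ share $j$ nodes besides the root. Apply $W^tW-I$ to the indicator vector of the path to $\tau$, and keep the coordinates on the path to $\sigma$. This gives $\|A_\sigma^tp_\tau-\mathbf 1_j\|\le9\eta\sqrt N$. Since $\|E^tp_\tau\|\le9\eta\sqrt N$,

$$\|G^tp_\tau-\mathbf 1_j\|\le\kappa.\tag{14}$$

The singular values of $G$ are within $12\eta$ of 1, hence in $[1/2,2]$. By (14) with $\tau=\sigma$, there is a $d$ with $\|d\|\le2\kappa$ and $G^t(p_\sigma+d)=\mathbf 1_N$. The point $p_\sigma+d$ lies in $U$, so $\mathcal L^*\le0$ by Lemma 6(b).

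Again by (14), for every $u\in U$ the vector $G^tu$ is within distance $9\kappa$ of $\operatorname{conv}\{\mathbf 1_0,\dots,\mathbf 1_N\}$. Lemma 6(c) gives

$$\|G^tu\|_\circ\le4\sqrt\Lambda+9\pi\kappa<R/2.$$

Define $H$ by $\|u\|_H^2=R^{-2}\|G^tu\|_\circ^2+\delta\|u\|^2$, with $\delta>0$ small enough for (2) to hold. Then $\|G^tu\|_\circ\le R\|u\|_H$ for all $u$, and by duality $\|Gh\|_{H^{-1}}\le R\|h\|_*$ for all $h$. Therefore

$$\|\nabla\mathcal L(u)-\nabla\mathcal L(u')\|_{H^{-1}}\le\beta MR^{1+\nu}\|u-u'\|_H^\nu=\|u-u'\|_H^\nu,$$

which is (3). □

These functions have the form (1). They are Lagrangian duals of concave quadratic programs over a simplex.

**Theorem 8.** *Let $0\le\nu\le1$ and $1\le N\le10^{-4}m/\ln m$, and let $U$ be the polytope of Lemma 7. Consider any deterministic algorithm that makes fewer than $N$ calls or line calls, anywhere in $\mathbb R^m$. For some $\mathcal L\in\mathcal F_\nu(U)$, its error exceeds*

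$$\frac1{\bar C\Lambda N^\nu}\min\Big\{1,\frac{\sqrt{m/\ln m}}N\Big\}^{1+\nu}.$$

**Proof:** Assume that exactly $N-1$ calls are made, and regard the output as call $N$. Let $V_k$ be the linear span of the points and lines in the first $k$ calls, so that $\dim V_k\le2k$. Let $\Pi_k$ be the orthogonal projection onto $V_k$.

The path is chosen as the algorithm runs, starting at the root. On receiving call $k$, move to a child of the current node by the rule given below. Let $a_k$ be its vector, and set

$$e_k=\Pi_ka_k,\qquad g_k=a_k-e_k.$$

At the end, these are the columns of $A_\sigma$, $E$ and $G=A_\sigma-E$. Let $\mathcal L(u)=\beta F(G^tu)$.

If $u$ belongs to call $k$, then $g_j\cdot u=0$ for every $j\ge k$, whatever the later choices are. So $G^tu$ and $\mathcal L(u)$ are already determined. By Lemma 6(a), $\nabla\mathcal L(u)=-\beta G\,x(G^tu)$ involves only $g_1,\dots,g_k$. Thus each call can be answered at once, consistently with the final function. The output $v$ satisfies $g_N\cdot v=0$, so $\mathcal L(v)\ge\beta/2$ by Lemma 6(b).

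In view of Lemma 7(c) and (13), it remains to choose the children so that $\|E\|\le8\eta$. This is done with the barrier argument of Batson et al. (2012).

Extend an orthonormal basis as $V_k$ grows, and use it to regard each $e_k$ as a vector in $\mathbb R^{2N}$. Put

$$q=9/m,\qquad b_k=2q(2N+k),\qquad B_k=\sum_{j\le k}e_je_j^t.$$

The rule maintains

$$B_k\prec b_kI,\qquad\operatorname{tr}(b_kI-B_k)^{-1}\le\frac1{2q},\tag{15}$$

which holds for $k=0$. Given (15) for $k-1$, let $Y=(b_kI-B_{k-1})^{-1}$. Comparing eigenvalues shows that

$$\zeta:=\operatorname{tr}(b_{k-1}I-B_{k-1})^{-1}-\operatorname{tr}Y\ge2q\operatorname{tr}Y^2>0.$$

By Lemma 7(a), the average of $ee^t$ over the $m$ candidates $e=\Pi_ka$ is at most $qI$. So the average of

$$\frac{e^tY^2e}{\zeta}+e^tYe$$

is at most $q\operatorname{tr}Y^2/\zeta+q\operatorname{tr}Y\le1$. Choose a child for which this quantity is at most 1. Then $e^tYe<1$, so $B_k\prec b_kI$. The Sherman–Morrison formula gives

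$$\operatorname{tr}(b_kI-B_k)^{-1}=\operatorname{tr}Y+\frac{e^tY^2e}{1-e^tYe}\le\operatorname{tr}Y+\zeta\le\frac1{2q}.$$

This proves (15) for $k$. Finally, $\|E\|^2<b_N=54N/m\le64\eta^2$. □

**Proof of Theorem 1:** The upper bounds follow by using the best of Lemma 2, Theorem 5 and the center of gravity method.

For the lower bounds, let $\varepsilon'=\bar C\varepsilon/\nu$ if $\nu>0$, and $\varepsilon'=\bar C\varepsilon\ln m$ if $\nu=0$. In the latter case $\varepsilon'\le1$, provided $C_0\ge\bar C$. Let

$$N^*=\min\Big\{(\varepsilon')^{-1/\nu},\ \big(\mu^{(1+\nu)/2}/\varepsilon'\big)^{1/(1+2\nu)},\ 10^{-4}\mu\Big\},$$

with the first term omitted if $\nu=0$. For any integer $1\le N\le N^*$, one has $\Lambda\le\min\{1/\nu,\ln m\}$, and the bound in Theorem 8 is at least $\varepsilon$. Hence $N_\nu(m,\varepsilon)\ge\lfloor N^*\rfloor$.

Also $N_\nu(m,\varepsilon)\ge1$, because $\mathcal F_\nu(U)$ contains every linear function. So $N_\nu(m,\varepsilon)\ge N^*/2$. Substituting $\mu=m/\ln m$ gives (a) and (b). If $\mu\ge\varepsilon^{-2/\nu}$, each term of $N^*$ is at least $\varepsilon^{-1/\nu}$ times a positive constant depending on $\nu$, which gives (c). □

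Call an algorithm *affine invariant* if replacing $(U,\mathcal L)$ by $(\Theta U,\mathcal L\circ\Theta^{-1})$, for an invertible affine map $\Theta$, replaces its output $v$ by $\Theta v$. For such algorithms, the lower bound holds in the ordinary Euclidean norm.

**Corollary 9.** *For a deterministic affine invariant algorithm, the bound of Theorem 8 holds on a problem that satisfies (2) and (3) with $H=I$. In particular, for each $N\ge2$ there is a convex function with 1-Lipschitz gradient, on a polytope of diameter at most one in dimension $O(N^2\ln N)$, for which fewer than $N$ calls leave an error above $1/(\bar CN)$.*

**Proof:** Apply $\Theta=H^{1/2}$ to the problem supplied by Theorem 8. This leaves the error unchanged. For the second statement, take $\nu=1$ and $m/\ln m\ge10^4N^2$. □

So an accelerated method with a dimension-free $1/N^2$ guarantee cannot be both deterministic and affine invariant. In higher dimension, randomization does not remove the lower bound either. The argument is a standard one (see Woodworth and Srebro, 2017).

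**Theorem 10.** *There is an absolute constant $C$ such that the following holds for $0\le\nu\le1$ and $m\ge CN^5$, with $U$ as in Lemma 7. Every randomized algorithm that makes fewer than $N$ ordinary calls, all at points of $U$, has expected error at least $1/(C\Lambda N^\nu)$ for some $\mathcal L\in\mathcal F_\nu(U)$.*

**Proof:** For large $C$, the assumption gives $N\le10^{-4}\mu$ and $N\le\sqrt\mu$. Choose a leaf $\sigma$ uniformly at random, with path vectors $a_1,\dots,a_N$. Let $\mathcal L(u)=\beta F(A_\sigma^tu)$, and fix the random choices of the algorithm.

Consider a simulated run in which call $k$ is answered with the maximum in (10) restricted to $x_{k+1}=\dots=x_N=0$. If these answers are inconsistent, let the algorithm continue at a fixed point of $U$. Let $u^k$ be call $k$ of this run, with $u^N$ its output. Then $u^k$ depends only on the first $k-1$ nodes of the path.

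For $j\ge k$, conditioning on the first $j-1$ nodes and using Lemma 7(a) and (b) gives $\mathbb E(a_j\cdot u^k)^2\le36N/m$. By Markov's inequality and a union bound, the event

$$|a_j\cdot u^k|\le\frac1{8N}\qquad\forall\,1\le k\le j\le N$$

has probability at least $1-2304N^5/m\ge1/2$.

On this event, Lemma 6(a) shows that the simulated answers are the true ones. The true run then also outputs $u^N$, and its error is at least $3\beta/8$ by Lemmas 6(b) and 7(c). Averaging over the random choices of the algorithm, some leaf gives expected error at least $3\beta/16$. The result follows from (13). □

## 5. Conclusion

This paper determines, up to logarithmic factors, the deterministic complexity of convex minimization over a known polytope when the Euclidean norm that suits the problem is unknown. The result covers every fixed Hölder exponent $\nu>0$, and the nondifferentiable case when $\varepsilon\ln m$ is small. For $\nu>0$, a linear master problem with a line search is optimal at low accuracy. A quadratic master problem with a learned subspace is optimal at intermediate accuracy, and the center of gravity method at high accuracy.

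Three questions remain open.

- The prox-center of PMLS is defined by an integral, and its arithmetic cost has not been analyzed.
- The hard polytope comes from a probabilistic construction with exponentially many points. It is not shown that the lower bound holds for polytopes with a short description.
- For randomized algorithms, the lower bound is proved only for feasible calls and $m\ge CN^5$. Randomization might help in the intermediate range.

## References

[1] Batson, J., Spielman, D. A., and Srivastava, N., (2012), 'Twice-Ramanujan Sparsifiers,' *SIAM Journal on Computing*, 41, 1704-1721.

[2] Bobkov, S. G., and Ledoux, M., (2000), 'From Brunn-Minkowski to Brascamp-Lieb and to Logarithmic Sobolev Inequalities,' *Geometric and Functional Analysis*, 10, 1028-1052.

[3] d'Aspremont, A., Guzmán, C., and Jaggi, M., (2018), 'Optimal Affine-Invariant Smooth Minimization Algorithms,' *SIAM Journal on Optimization*, 28, 2384-2405.

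[4] Davidson, K. R., and Szarek, S. J., (2001), 'Local Operator Theory, Random Matrices and Banach Spaces,' in *Handbook of the Geometry of Banach Spaces*, Vol. 1, North Holland, 317-366.

[5] Duchi, J., Hazan, E., and Singer, Y., (2011), 'Adaptive Subgradient Methods for Online Learning and Stochastic Optimization,' *Journal of Machine Learning Research*, 12, 2121-2159.

[6] Gladin, E., (2026), 'Dimension-Adaptive Accuracy Certificates for Convex Optimization,' arXiv:2610.11448.

[7] Grimmer, B., and Liu, N., (2026), 'Lower Bounds for Linear Minimization Oracle Methods Optimizing over Strongly Convex Sets,' arXiv:2602.22608.

[8] Guzmán, C., and Nemirovski, A., (2015), 'On Lower Complexity Bounds for Large-Scale Smooth Convex Optimization,' *Journal of Complexity*, 31, 1-14.

[9] Hearn, D. W., and Lawphongpanich, S., (1989), 'Generalized Linear Programming with Line Search,' *Proceedings of the 28th IEEE Conference on Decision and Control*.

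[10] John, F., (1948), 'Extremum Problems with Inequalities as Subsidiary Conditions,' in *Studies and Essays Presented to R. Courant*, Interscience, 187-204.

[11] Lan, G., (2013), 'The Complexity of Large-Scale Convex Programming under a Linear Optimization Oracle,' arXiv:1309.5550.

[12] Lan, G., (2015), 'Bundle-Level Type Methods Uniformly Optimal for Smooth and Nonsmooth Convex Optimization,' *Mathematical Programming*, 149, 1-45.

[13] Lawphongpanich, S., (1991), 'Proximal Minimization Algorithms with Cutting Planes,' Report NPSOR-92-011, Naval Postgraduate School, Monterey, California.

[14] Lemaréchal, C., Nemirovskii, A., and Nesterov, Y., (1995), 'New Variants of Bundle Methods,' *Mathematical Programming*, 69, 111-147.

[15] Lemaréchal, C., and Sagastizábal, C., (1997), 'Variable Metric Bundle Methods: From Conceptual to Implementable Forms,' *Mathematical Programming*, 76, 393-410.

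[16] Liu, Y., Zhao, H., Xu, Y., Yue, P., and Fang, C., (2023), 'Accelerated Gradient Algorithms with Adaptive Subspace Search for Instance-Faster Optimization,' arXiv:2312.03218.

[17] Lovász, L., and Vempala, S., (2007), 'The Geometry of Logconcave Functions and Sampling Algorithms,' *Random Structures and Algorithms*, 30, 307-358.

[18] Martínez-Rubio, D., and Guzmán, C., (2026), 'Stable Movement for Nondual Lipschitz Convex Optimization: Efficiency and Nearly Optimal Oracle Rates,' arXiv:2609.20701.

[19] McMahan, H. B., and Streeter, M., (2010), 'Adaptive Bound Optimization for Online Convex Optimization,' *Proceedings of the 23rd Conference on Learning Theory*.

[20] Nemirovski, A. S., and Yudin, D. B., (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

[21] Nesterov, Y., (2004), *Introductory Lectures on Convex Optimization*, Kluwer, Boston.

[22] Nesterov, Y., (2018), 'Complexity Bounds for Primal-Dual Methods Minimizing the Model of Objective Function,' *Mathematical Programming*, 171, 311-330.

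[23] Prékopa, A., (1973), 'On Logarithmic Concave Measures and Functions,' *Acta Scientiarum Mathematicarum*, 34, 335-343.

[24] Woodworth, B., and Srebro, N., (2017), 'Lower Bound for Randomized First Order Convex Optimization,' arXiv:1709.03594.

[25] Zhao, R., (2026), 'On the Optimal Linear Minimization Oracle Complexity of Active-Hull Methods for Minimizing Convex Hölder Smooth Functions,' arXiv:2609.34101.
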